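# A Short Proof of Almost Sure Feasibility and Near Optimality for Ergodic Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ribeiro's theorem on ergodic stochastic optimization (ESO) concerns stochastic dual descent with a constant step size and independent, identically distributed states. Under strict feasibility and a second moment bound on the subgradients, it states that time averages of the primal iterates are almost surely feasible and near optimal. We derive both conclusions, with the same hypotheses and the same optimality gap, from one drift inequality for the function $\sqrt{R^2+\|\boldsymbol\lambda\|^2}$ of the multipliers by letting $R\to\infty$. The only limit theorem used is the strong law for martingale differences of bounded variance. The conclusions are stated with upper and lower limits and reduce to the original ones wherever the ergodic limits exist. An example shows that these limits need not exist.**

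***Index Terms*—Dual subgradient methods, Lyapunov drift, martingales, resource allocation, stochastic optimization.**

## I. Introduction

This paper gives a short proof of the main theorem of Ribeiro [1] on the ergodic stochastic optimization (ESO) algorithm. In each time slot the algorithm sees a random state $\mathbf h(t)$, chooses an allocation $\mathbf p(t)$ and a variable $\mathbf x(t)$ by maximizing a Lagrangian, and moves the multipliers $\boldsymbol\lambda(t)$ by a stochastic subgradient step of size $\epsilon$. Suppose that the states are independent and identically distributed (i.i.d.), that the problem is strictly feasible, and that the subgradients have conditional second moment at most $\hat S^2$. The theorem says that, on almost every sample path, long run averages satisfy the constraints and lose at most $\epsilon\hat S^2/2$ in utility.

### A. Motivation and Context

Averaging primal iterates is a classical way to recover solutions from dual subgradient methods [2], [3]. For random states, guarantees *in expectation* follow in a few lines from the drift of $\|\boldsymbol\lambda(t)\|^2$, as in the drift-plus-penalty method [4]. The work lies in passing to individual sample paths. The increments of $\|\boldsymbol\lambda(t)\|^2$ grow with the multipliers and contain the squared subgradient, so a second moment hypothesis does not even give them finite variance.

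Earlier proofs meet this difficulty in three ways.

- Ribeiro [1] obtains feasibility from recurrence of the multipliers near the dual optimum, which he proves with a stopped supermartingale. He proves optimality first in the mean. He then transfers it to sample paths by studying the possible ergodic limits of the Markov process $\boldsymbol\lambda(t)$.
- Neely [5] applies the martingale strong law to the quadratic drift. To justify this he assumes bounded conditional fourth moments, bounds time averages of the third moments of the multipliers, and deduces the required summability of variances [5, Theorems 2, 6 and 7]. Sublinear growth of the multipliers, which gives feasibility, is proved separately under second moments [5, Theorem 3].
- Wei, Yu and Neely [6] assume bounded subgradients and combine a stopping time, exponential moment bounds and a concentration inequality.

The last two works also give backlog or finite time bounds, which we do not pursue.

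We avoid these intermediate results by replacing $\|\boldsymbol\lambda\|^2$ with $\sqrt{R^2+\|\boldsymbol\lambda\|^2}$ in the analysis, leaving the algorithm unchanged. This function is 1-Lipschitz, so the strong law applies directly to its increments. For large $R$ its rescaled drift still retains the constant $\epsilon\hat S^2/2$.

Several ingredients are borrowed. Combining a drift inequality with the strong law is the method of [5, Theorem 5], the closest earlier work. Our comparison is with that preprint. The abstract of its journal version [7] also announces subquadratic Lyapunov methods, so we claim no credit for slower than quadratic growth as such. The tangent bound for the square root is standard in queueing theory [8, Appendix A], and the smoothed norm is the Charbonnier, or pseudo-Huber, penalty [9]. For a single constraint, [6, Lemma 8] uses strict feasibility to clip the multiplier, which resembles the damping in our proof. Our contribution is the observation that this one family of functions yields the whole theorem in the limit $R\to\infty$.

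### B. Organization and Results

Section II states the algorithm and Theorem 1, and Section II-A explains by an example why the theorem is phrased with upper and lower limits. Section III proves the key inequality, Lemma 1, and deduces feasibility. Section IV deduces near optimality from the same inequality. These two sections contain the entire proof and use no result of [1]. The Appendix extends the theorem to utilities, such as the logarithm, that take the value $-\infty$.

*Notation:* Inequalities and lower limits of vectors are componentwise, $\|\cdot\|$ is the Euclidean norm, and $[\cdot]^+$ replaces negative entries by zero. We write $\bar{\mathbf x}(t):=(1/t)\sum_{u=1}^t\mathbf x(u)$.

## II. Ergodic Stochastic Optimization Algorithm

Let $\mathbf h$ be a random state. A policy $m$ assigns to each state a probability distribution $m(\mathbf p(\mathbf h))$ on a compact set $\mathcal P(\mathbf h)$ of allocations. We consider policies with a well defined, finite mean production

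$$
\mathbf r(m):=\mathbb E_{\mathbf h}\Big[\mathbb E_{m(\mathbf p(\mathbf h))}\,\mathbf f_1(\mathbf p(\mathbf h);\mathbf h)\Big].
$$

The problem of [1] is

$$
P=\sup_{\mathbf x\in\mathcal X,\;m} f_0(\mathbf x)\quad\text{s.t.}\quad \mathbf x\le\mathbf r(m),\quad \mathbf f_2(\mathbf x)\ge\mathbf 0. \tag{1}
$$

The set $\mathcal X$ is compact and convex, and $f_0$ and $\mathbf f_2$ are concave and continuous on $\mathcal X$. Continuity is treated in [1] as a consequence of concavity, which it is for concave functions finite on a neighborhood of $\mathcal X$. No convexity is required of $\mathbf f_1$ or $\mathcal P(\mathbf h)$.

Let $\mathbf h(1),\mathbf h(2),\dots$ be i.i.d. copies of $\mathbf h$. Write $\boldsymbol\lambda=[\boldsymbol\lambda_1^T,\boldsymbol\lambda_2^T]^T$, and fix $\epsilon>0$ and $\boldsymbol\lambda(1)\ge\mathbf 0$. At time $t$ the algorithm performs three steps.

**(S1) Primal step.** Choose

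$$
\mathbf x(t)\in\arg\max_{\mathbf x\in\mathcal X}\; f_0(\mathbf x)-\boldsymbol\lambda_1^T(t)\mathbf x+\boldsymbol\lambda_2^T(t)\mathbf f_2(\mathbf x), \tag{2}
$$

$$
\mathbf p(t)\in\arg\max_{\mathbf p\in\mathcal P(\mathbf h(t))}\;\boldsymbol\lambda_1^T(t)\mathbf f_1(\mathbf p;\mathbf h(t)). \tag{3}
$$

**(S2) Subgradient.** Form

$$
\hat{\mathbf s}(t):=\begin{bmatrix}\mathbf f_1(\mathbf p(t);\mathbf h(t))-\mathbf x(t)\\ \mathbf f_2(\mathbf x(t))\end{bmatrix}. \tag{4}
$$

**(S3) Dual step.** Set

$$
\boldsymbol\lambda(t+1)=\big[\boldsymbol\lambda(t)-\epsilon\hat{\mathbf s}(t)\big]^+. \tag{5}
$$

As in [1], the maximizers are taken to exist and to be given by measurable functions $\mathbf x(\boldsymbol\lambda(t))$ and $\mathbf p(\mathbf h(t),\boldsymbol\lambda(t))$.

***Theorem 1*** *(cf. [1, Theorem 1]):* Consider problem (1) and the iterates (2)–(5). Assume that $\mathbb E[\|\hat{\mathbf s}(t)\|^2\mid\boldsymbol\lambda(t)]\le\hat S^2<\infty$ for all $t$. Assume also that some $\mathbf x_0\in\mathcal X$, policy $m_0$ and constant $C>0$ satisfy $\mathbf r(m_0)-\mathbf x_0>C\mathbf 1$ and $\mathbf f_2(\mathbf x_0)>C\mathbf 1$. Then the following hold with probability 1.

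**i) Feasibility.**

$$
\liminf_{t\to\infty}\frac1t\sum_{u=1}^t\big[\mathbf f_1(\mathbf p(u);\mathbf h(u))-\mathbf x(u)\big]\ge\mathbf 0, \tag{6}
$$

$$
\liminf_{t\to\infty}\mathbf f_2(\bar{\mathbf x}(t))\ge\mathbf 0. \tag{7}
$$

**ii) Near optimality.**

$$
\limsup_{t\to\infty}\big[P-f_0(\bar{\mathbf x}(t))\big]\le\limsup_{t\to\infty}\Big[P-\frac1t\sum_{u=1}^tf_0(\mathbf x(u))\Big]\le\frac{\epsilon\hat S^2}{2}. \tag{8}
$$

Wherever the ergodic limits exist, write $\bar{\mathbf x}=\lim_t\bar{\mathbf x}(t)$. By continuity, (6)–(8) then give

$$
\bar{\mathbf x}\le\lim_{t\to\infty}\frac1t\sum_{u=1}^t\mathbf f_1(\mathbf p(u);\mathbf h(u)),\qquad \mathbf f_2(\bar{\mathbf x})\ge\mathbf 0,\qquad P-f_0(\bar{\mathbf x})\le\frac{\epsilon\hat S^2}{2}.
$$

These are exactly the conclusions (10)–(12) of [1].

### A. Example: Averages Without a Limit

The discussion after Theorem 1 of [1] infers the existence of the ergodic limits from the Markov property. We do not prove existence, because it can fail under the hypotheses of the theorem.

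Take $\mathbf x=[y,z]^T\in\mathcal X=[-1,1]^2$ with $f_0(\mathbf x)=-y^2/2$, $\mathbf f_1\equiv[0,2]^T$ and $f_2\equiv1$. The subgradients are bounded, and $\mathbf x_0=[-1,0]^T$ is strictly feasible. Let $\epsilon=1/2$ and $\boldsymbol\lambda(1)=[1/2,0,0]^T$.

At $\boldsymbol\lambda=[a,0,0]^T$ with $0<a<1$, the maximizers in (2) have $y=-a$ and arbitrary $z$. The subgradient is $[a,2-z,1]^T$, so the next multiplier is $[a/2,0,0]^T$. Hence $a=2^{-t}$ at time $t$. The admissible choice $z=\sin\ln\log_2(1/a)$ gives $z(t)=\sin\ln t$, and comparison with an integral yields

$$
\frac1t\sum_{u=1}^tz(u)=\frac{\sin\ln t-\cos\ln t}{2}+o(1).
$$

Thus $\bar{\mathbf x}(t)$ does not converge, although $\boldsymbol\lambda(t)$ is a time invariant Markov process.

## III. Drift of Dual Variables and Almost Sure Feasibility

Adding a constant to $f_0$ changes neither the iterates nor the claims. Since $f_0$ is bounded on $\mathcal X$, we assume from now on that $f_0>0$ there. In particular $P>0$.

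Let $\mathbb E_t$ denote expectation conditional on $\mathbf h(1),\dots,\mathbf h(t-1)$. These states determine $\boldsymbol\lambda(t)$ and $\mathbf x(t)$, and are independent of $\mathbf h(t)$. Since $\hat{\mathbf s}(t)$ is a function of $\boldsymbol\lambda(t)$ and $\mathbf h(t)$, the moment hypothesis reads $\mathbb E_t\|\hat{\mathbf s}(t)\|^2\le\hat S^2$. Define

$$
g(t):=f_0(\mathbf x(t))+\boldsymbol\lambda^T(t)\,\mathbb E_t\hat{\mathbf s}(t). \tag{9}
$$

This is the dual function evaluated at $\boldsymbol\lambda(t)$. We need two standard bounds on it, both of which also appear in [1].

***Proposition 1:*** Under the hypotheses of Theorem 1 and the normalization $f_0>0$,

$$
g(t)\ge P\qquad\text{and}\qquad g(t)\ge C\|\boldsymbol\lambda(t)\|. \tag{10}
$$

*Proof:* Fix $\mathbf x\in\mathcal X$ and a policy $m$. The maximum in (3) is at least the average of the maximand under $m$. Taking expectation over $\mathbf h(t)$ gives $\boldsymbol\lambda_1^T(t)\mathbb E_t\mathbf f_1(\mathbf p(t);\mathbf h(t))\ge\boldsymbol\lambda_1^T(t)\mathbf r(m)$. Together with (2), this yields

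$$
g(t)\ge f_0(\mathbf x)+\boldsymbol\lambda_1^T(t)\big[\mathbf r(m)-\mathbf x\big]+\boldsymbol\lambda_2^T(t)\mathbf f_2(\mathbf x).
$$

For feasible $(\mathbf x,m)$ the right side is at least $f_0(\mathbf x)$, so $g(t)\ge P$. For $(\mathbf x_0,m_0)$ it is at least $C\mathbf 1^T\boldsymbol\lambda(t)\ge C\|\boldsymbol\lambda(t)\|$. ∎

We also use the classical strong law [10, Sec. VII.9]: *if $\xi(t)$ are martingale differences with $\sup_t\mathbb E\,\xi(t)^2<\infty$, then $\sum_{u\le t}\xi(u)=o(t)$ almost surely.* Indeed, the martingale $\sum_{u\le t}\xi(u)/u$ is bounded in $L^2$, so it converges, and Kronecker's lemma applies.

***Lemma 1:*** In the setting of Proposition 1, fix $R>0$ and define $P_R>0$ by $1/P_R=1/P+1/(CR)$. Almost surely, as $t\to\infty$,

$$
\frac{R\,\|\boldsymbol\lambda(t+1)\|}{\epsilon t}\le\frac1t\sum_{u=1}^tf_0(\mathbf x(u))+\frac{\epsilon\hat S^2}{2}-P_R+o(1). \tag{11}
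$$

*Proof:* Put

$$
V(t):=\sqrt{R^2+\|\boldsymbol\lambda(t)\|^2},\qquad\Delta(t):=V(t+1)-V(t).
$$

By (10),

$$
1\le\frac{V(t)}{R}\le1+\frac{\|\boldsymbol\lambda(t)\|}{R}\le\frac{g(t)}{P}+\frac{g(t)}{CR}=\frac{g(t)}{P_R}. \tag{12}
$$

We have $b-a\le(b^2-a^2)/(2a)$ for $a>0$, and $\|\boldsymbol\lambda(t+1)\|\le\|\boldsymbol\lambda(t)-\epsilon\hat{\mathbf s}(t)\|$ by (5). Therefore

$$
\Delta(t)\le\frac{\|\boldsymbol\lambda(t+1)\|^2-\|\boldsymbol\lambda(t)\|^2}{2V(t)}\le\frac{\epsilon^2\|\hat{\mathbf s}(t)\|^2-2\epsilon\boldsymbol\lambda^T(t)\hat{\mathbf s}(t)}{2V(t)}.
$$

Apply $\mathbb E_t$ and substitute (9). Then use $f_0>0$ and the bounds $R/V(t)\le1$ and $Rg(t)/V(t)\ge P_R$ from (12):

$$
\frac R\epsilon\,\mathbb E_t\Delta(t)\le\frac{R}{V(t)}\Big[f_0(\mathbf x(t))+\frac{\epsilon\hat S^2}{2}-g(t)\Big]\le f_0(\mathbf x(t))+\frac{\epsilon\hat S^2}{2}-P_R. \tag{13}
$$

Since $V(t)$ is the norm of the vector $(R,\boldsymbol\lambda(t))$, the triangle inequality and (5) give

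$$
|\Delta(t)|\le\|\boldsymbol\lambda(t+1)-\boldsymbol\lambda(t)\|\le\epsilon\|\hat{\mathbf s}(t)\|.
$$

The martingale differences $\Delta(t)-\mathbb E_t\Delta(t)$ therefore have second moments at most $\epsilon^2\hat S^2$. By the strong law, almost surely,

$$
\|\boldsymbol\lambda(t+1)\|\le V(t+1)=V(1)+\sum_{u=1}^t\Delta(u)=\sum_{u=1}^t\mathbb E_u\Delta(u)+o(t).
$$

Multiplying by $R/(\epsilon t)$ and inserting (13) gives (11). ∎

For the rest of the proof, fix a sample path on which (11) holds for every positive integer $R$. Such paths have probability 1.

### A. Feasibility

*Proof (Part i of Theorem 1):* By (11), for every positive integer $R$,

$$
\limsup_{t\to\infty}\frac{\|\boldsymbol\lambda(t+1)\|}{\epsilon t}\le\frac1R\Big[\max_{\mathcal X}f_0+\frac{\epsilon\hat S^2}{2}\Big].
$$

Letting $R\to\infty$ shows that $\boldsymbol\lambda(t+1)/t\to\mathbf 0$. By (5), $\epsilon\hat{\mathbf s}(u)\ge\boldsymbol\lambda(u)-\boldsymbol\lambda(u+1)$, so

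$$
\frac1t\sum_{u=1}^t\hat{\mathbf s}(u)\ge\frac{\boldsymbol\lambda(1)-\boldsymbol\lambda(t+1)}{\epsilon t}\longrightarrow\mathbf 0.
$$

The first block of this inequality gives (6). The second gives (7), since $\mathbf f_2(\bar{\mathbf x}(t))\ge(1/t)\sum_{u\le t}\mathbf f_2(\mathbf x(u))$ by concavity. ∎

## IV. Optimality

*Proof (Part ii of Theorem 1):* The left side of (11) is nonnegative. Hence, for every positive integer $R$,

$$
\liminf_{t\to\infty}\frac1t\sum_{u=1}^tf_0(\mathbf x(u))\ge P_R-\frac{\epsilon\hat S^2}{2}.
$$

As $R\to\infty$ we have $P_R\to P$, which proves the second inequality in (8). The first follows from concavity of $f_0$. ∎

## V. Conclusion

For i.i.d. states, under strict feasibility and a conditional second moment bound, both almost sure guarantees of ESO follow from inequality (11). Its right side is bounded above uniformly in $R$ in the limit $t\to\infty$, which gives feasibility. Its left side is nonnegative, which gives near optimality. The proof needs no optimal multiplier, stopping time, higher moment estimate or ergodic theory of Markov processes.

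## Appendix: Utilities Unbounded Below

The numerical example in [1] uses logarithmic utilities on intervals containing zero. The argument above covers such utilities as well.

***Corollary 1:*** Keep the hypotheses of Theorem 1, but let $f_0:\mathcal X\to[-\infty,\infty)$ be concave and only upper semicontinuous, with $f_0(\mathbf x_0)$ finite. Almost surely, (6) and (7) hold, and every limit point $\bar{\mathbf x}$ of $\bar{\mathbf x}(t)$ satisfies $P-f_0(\bar{\mathbf x})\le\epsilon\hat S^2/2$.

*Proof:* The function $f_0$ is bounded above on $\mathcal X$. Comparison with $\mathbf x_0$ shows that $P$ and every $f_0(\mathbf x(t))$ are finite. For $k=1,2,\dots$, consider the standard Lipschitz envelope

$$
\phi_k(\mathbf x):=\max_{\mathbf y\in\mathcal X}\big[f_0(\mathbf y)-k\|\mathbf x-\mathbf y\|\big].
$$

It is finite, continuous and concave. For every $\mathbf x\in\mathcal X$ and $\delta>0$,

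$$
f_0(\mathbf x)\le\phi_k(\mathbf x)\le\max\Big\{\sup_{\mathbf y\in\mathcal X,\ \|\mathbf y-\mathbf x\|\le\delta}f_0(\mathbf y),\ \max_{\mathcal X}f_0-k\delta\Big\}.
$$

Upper semicontinuity thus gives $\phi_k\to f_0$ pointwise.

Fix $k$ and add one constant to $f_0$, $\phi_k$ and $P$, so that $f_0(\mathbf x_0)>0$ and $\phi_k>0$ on $\mathcal X$. The bounds (10) and (12) remain valid, since they use positivity of $f_0$ only at $\mathbf x_0$. In the middle expression of (13), bound $f_0(\mathbf x(t))$ by $\phi_k(\mathbf x(t))$. The rest of Sections III and IV then applies with $\phi_k$ in place of $f_0$ and with the same $P$.

Almost surely, this gives (6), (7) and $P-\phi_k(\bar{\mathbf x})\le\epsilon\hat S^2/2$ for every limit point $\bar{\mathbf x}$. The added constant cancels in the last inequality. Intersect these events over $k$ and let $k\to\infty$. ∎
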